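\documentclass[11pt]{article}

\usepackage{times}
\usepackage{amsfonts,amsmath,amssymb}
\usepackage{enumerate}
\usepackage[round]{natbib}

\newcommand{\R}{\mathbb{R}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\MISE}{\mathrm{MISE}}
\allowdisplaybreaks

\begin{document}
\title{\textbf{\LARGE \sc On Higher Order Kernel Estimators That Are Probability Densities}}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
\small
A kernel of order above two takes negative values, and the resulting density estimate is usually repaired by a nonlinear correction. We determine when the correction can be dispensed with. First, we give closed form covariance functions of arbitrarily high order whose uncorrected estimates, at bandwidths of the optimal order, are almost surely positive on all of $\R^d$ for large $n$. This holds for light tailed densities with Lipschitz roots, such as finite normal mixtures. Second, for H\"older classes of smoothness $\beta>2$ with a tail envelope $|x|^{-d-s}$, we find the exact order of the minimax mean integrated square error over all non-random kernels whose estimate is a density with a prescribed probability $\delta\in(0,1)$. On the line, the rate $n^{-4/5}$ of non-negative kernels can be beaten if and only if $s>1$, and the unconstrained rate is attained if and only if $s\ge 2+1/\beta$. A new rate appears in between.
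\end{abstract}

\section{Introduction}

Let $X_1,X_2,\ldots$ be independent observations from a density $f\in L^2(\R^d)$, and let $\mu_n$ be the empirical measure of the first $n$ of them. For a real function $K\in L^2(\R^d)$ and $h>0$, write $K_h(u)=h^{-d}K(u/h)$. The kernel density estimator is
\[
f_n(x,h)=K_h*\mu_n(x)=\frac1n\sum_{i=1}^nK_h(x-X_i).
\]
Let $G(t)=\int K(u)e^{2\pi i t\cdot u}du$, and let $\phi_f$ be the same transform of $f$. The mean integrated square error (MISE) is
\begin{equation}\label{mise}
\MISE(K_h,f)=\int|1-G(ht)|^2|\phi_f(t)|^2dt+\frac1n\int|G(ht)|^2\bigl(1-|\phi_f(t)|^2\bigr)dt .
\end{equation}
We say that $K$ has order (at least) $p$ if $|1-G(t)|\le C|t|^p$. If $f$ has $p$ square integrable derivatives, the choice $h\asymp n^{-1/(2p+d)}$ then gives $\MISE=O(n^{-2p/(2p+d)})$. A non-negative kernel has order at most two, and it cannot improve on the rate $n^{-4/(4+d)}$ (see \citet{Rosenblatt_1971} and \citet{Scott_2015}). Faster rates therefore need a kernel that changes sign. What one wants to be non-negative, however, is the estimate.

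\medskip\noindent
{\bf Definition 1.} An estimate is {\it proper} if it is non-negative almost everywhere on $\R^d$ and its integral is one.

\medskip
The known ways of combining proper estimates with fast rates are nonlinear in the data. \citet{Abramson_1982} let the bandwidth depend on a pilot estimate. \citet{TS_1980} and \citet{JLN_1995} used multiplicative bias corrections, which then have to be normalized. \citet{Gajek_1986}, \citet{HM_1993} and \citet{GHU_2003} repaired a higher order estimate after computing it. The work closest to ours is that of \citet{HM_1993}, who found that their two corrections are asymptotically harmless provided that the tails of $f$ are not too heavy. \citet{DDS_2020} constructed higher order kernels as covariance functions of stationary processes, that is, with $G\ge0$. This is a natural class, since a kernel is admissible among kernels exactly when $0\le G\le1$ \citep{Cline_1988}. Their estimates are improper, and they apply the correction of \citet{GHU_2003}.

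In this article, we ask whether the kernel can be chosen so that there is nothing to correct, and at what cost in MISE. To the best of our knowledge, no kernel estimator with a rate better than $n^{-4/(4+d)}$ has been shown to be proper on $\R^d$ with high probability, and no lower bound is known for such estimators.

In Section~\ref{construct}, we show that for sufficiently regular densities the answer is decided by the tail of the kernel, and we construct fixed covariance kernels of arbitrarily high order with eventually proper estimates. In Section~\ref{several}, we let the kernel depend on $n$ in order to cover densities with zeros and heavy tails. Section~\ref{lower} gives a matching lower bound for all non-random kernels, and hence the exact minimax rate under the constraint of Definition~1. In Section~\ref{normal}, we show that at the normal density the constraint does not even affect the asymptotic constant. The proofs are collected in the Appendix.

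Throughout, $\|\cdot\|$ is the norm of $L^2(\R^d)$ and $B(x,\rho)$ is a closed Euclidean ball. The positive constants $c$ and $C$ may change from line to line.

\section{Construction of Higher Order Kernels with Proper Estimates}\label{construct}

An isolated observation creates a dip of depth about $1/(nh^d)$ in the estimate. If $K$ has a positive tail of size $|u|^{-d-\alpha}$, the rest of the sample raises the estimate there by about $h^\alpha$. The next theorem shows that the comparison of these two quantities settles the matter.

\medskip\noindent
{\bf Theorem 1.} {\it Let $K$ be Lipschitz, with $\int K=1$ and $|K(u)|\le C(1+|u|)^{-d-\alpha}$ for some $\alpha>0$. Suppose that $f^{1/\gamma}$ is Lipschitz for some $\gamma>\alpha$.
\begin{enumerate}[(a)]
\item Suppose that $K(u)\ge c|u|^{-d-\alpha}$ for all large $|u|$, and put $D_n=1+\max_{i\le n}|X_i|$. There is a constant $C_0$ such that, almost surely for all large $n$, we have $f_n(x,h)>0$ for every $x\in\R^d$ and every $h$ satisfying
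\begin{equation}\label{range}
h^\alpha\ge C_0\,D_n^{\,d+\alpha}\Bigl(\frac{\log n}{nh^d}+h^\gamma\Bigr).
\end{equation}
\item If $K$ takes a negative value and $nh_n^{d+\alpha}\to0$, then the probability that $f_n(\cdot,h_n)$ is proper tends to zero.
\end{enumerate}}

If $f$ also has moments of all orders, then $D_n=n^{o(1)}$ almost surely, and \eqref{range} covers every range $n^{-b}\le h\le n^{-b'}$ with $0<b'<b<1/(d+\alpha)$. The bandwidth may be selected from the data within this range. Part (b) shows that the exponent $1/(d+\alpha)$ is sharp. Finite normal mixtures, and the logistic and Laplace densities, satisfy these assumptions for every $\gamma$.

Part (b) also explains why the usual higher order kernels fail. A compactly supported or Gaussian based kernel satisfies the upper tail bound for every $\alpha$. So, for the densities just listed and any $h=n^{-b}$ with $b>0$, a Lipschitz kernel of this kind gives an improper estimate with probability tending to one. The sinc kernel and the super-kernels of \citet{Devroye_1992} never give a proper estimate. For them $G=1$ near the origin, so a proper estimate would have the same moments as $\mu_n$, and would therefore equal $\mu_n$.

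To obtain kernels that satisfy part (a), we apply iterated twicing \citep{SM_1979,Abdous_1995} to the Cauchy density $\Lambda(u)=c_d(1+|u|^2)^{-(d+1)/2}$, whose transform is $e^{-2\pi|t|}$. Define
\begin{equation}\label{cauchy}
G^{(m)}(t)=1-\bigl(1-e^{-2\pi|t|}\bigr)^m,\qquad
K^{(m)}=\sum_{j=1}^m(-1)^{j-1}\binom mj\Lambda_j .
\end{equation}
Then $0\le G^{(m)}\le1$, so $K^{(m)}$ is a covariance function, and it has order $m$. For $|u|>m$,
\[
\Lambda_j(u)=c_d\sum_{k\ge0}\binom{-(d+1)/2}{k}j^{2k+1}|u|^{-d-1-2k}.
\]
The sum $\sum_j(-1)^{j-1}\binom mj j^l$ is zero for $1\le l<m$ and is $(-1)^{m-1}m!$ for $l=m$. Hence, if $m=4q+1$, then
\[
K^{(m)}(u)\sim c_d\,m!\binom{-(d+1)/2}{2q}|u|^{-d-m}\qquad(|u|\to\infty),
\]
and the constant is positive. Table~\ref{t1} lists the first two univariate kernels of this type.

\begin{table}[ht]
\caption{Higher order covariance kernels with positive tails ($d=1$)}\label{t1}
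\begin{center}
\small
\begin{tabular}{ccc}
\hline\hline
$m$ & $K^{(m)}(u)$ & MISE rate\\
\hline\\[-1.5ex]
5 & $\dfrac{5!}{\pi}\cdot\dfrac{u^4-85u^2+274}{\prod_{j=1}^5(u^2+j^2)}$ & $n^{-10/11}$\\[3ex]
9 & $\dfrac{9!}{\pi}\cdot\dfrac{u^8-870u^6+63273u^4-723680u^2+1026576}{\prod_{j=1}^9(u^2+j^2)}$ & $n^{-18/19}$\\[3ex]
\hline
\end{tabular}
\end{center}
\end{table}

Since $1/(2m+d)<1/(m+d)$, the bandwidth that balances bias and variance lies on the positive side of the threshold. Theorem~1 and \eqref{mise} give the following.

\medskip\noindent
{\bf Corollary 1.} {\it Let $m\in\{5,9,13,\ldots\}$. Suppose that $f$ has moments of all orders and $m$ square integrable derivatives, and that $f^{1/\gamma}$ is Lipschitz for some $\gamma>m$. With the kernel $K^{(m)}$ and $h\asymp n^{-1/(2m+d)}$, the MISE is $O(n^{-2m/(2m+d)})$, and almost surely the estimate is a strictly positive probability density for all large $n$.}

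\medskip
A small admixture of $K^{(m)}$ is enough. Let $K$ be any compactly supported Lipschitz kernel of even order $p\ge4$, and choose $m\equiv1\pmod 4$ with $p<m<2p$. For $0<\eta<1$, the kernel $(1-\eta)K+\eta K^{(m)}$ has order $p$. Its $L^2$ norm and its moments of order $p$ differ from those of $K$ by $O(\eta)$. For $f$ as in Corollary~1, its estimate with $h\asymp n^{-1/(2p+d)}$ is eventually proper.

Heavy tailed non-negative kernels were recommended for a related reason by \citet{Hall_1987}, in the context of Kullback--Leibler loss. Eventual positivity under a kernel that changes sign is also known for the biharmonic heat equation, on compact sets and for large time \citep{GG_2008}.

\subsection{Higher Order Kernel Using Several Bandwidths}\label{several}

Corollary~1 excludes densities with ordinary zeros or heavy tails. We now allow both. For $\beta>2$, let $\|g\|_{\beta,x}$ be the H\"older norm of $g$ on $B(x,1)$. This is the sum of the suprema of the derivatives of order at most $k=\lceil\beta\rceil-1$ and the $(\beta-k)$-H\"older constants of the derivatives of order $k$. For $s,L>0$, put
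\[
w(x)=(1+|x|)^{-d-s},\qquad
\F(\beta,s,L)=\{\text{densities } f:\ \|f\|_{\beta,x}\le Lw(x)\text{ for all }x\}.
\]
No lower bound is imposed on $f$. For large $L$, the class contains Student's density with $s$ degrees of freedom. Define
\begin{equation}\label{rate}
\kappa=\min\Bigl\{\frac1{2\beta+d},\ \frac{(1-d/s)_+}{\beta+d}\Bigr\},\qquad
r=\frac{4+2d(\beta-2)\kappa}{4+d}.
\end{equation}

Let $K^0$ be a smooth even probability density supported in $B(0,1)$, with transform $G^0\ge0$. The convolution of a small even bump with itself will do. We use the two bandwidths
\[
H=n^{-\kappa},\qquad h=(nH^{2\beta-4})^{-1/(4+d)} .
\]
They satisfy
\begin{equation}\label{balance}
h\le H\le1,\qquad h^2H^{\beta-2}=(nh^d)^{-1/2}=n^{-r/2}.
\end{equation}
If $s\le d$, we simply take $K_n=K^0_h$. If $s>d$, let $m=\lceil\beta/2\rceil$ and let $Q$ be the kernel with transform
\[
1-\bigl(1-G^0(ht)\bigr)\bigl(1-G^0(Ht)\bigr)^m .
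\]
Thus the bias of $K^0_h$ is removed at the wider bandwidth $H$, which makes the negative part of $Q$ shallow. Next, fix $a$ with
\begin{equation}\label{a}
d<a<\min\Bigl\{\frac{d+s}2,\ \frac{d(d+s)}s\Bigr\},
\end{equation}
and let $W$ be the density proportional to $(1+|u|^2)^{-a/2}$. For constants $A,A'\ge1$, set
\begin{equation}\label{Kn}
K_n=(1-\varepsilon)Q+\frac\varepsilon2(W+W_D),\qquad
\varepsilon=A'n^{-r/2},\qquad D=A\,(nH^{\beta+d})^{1/d}.
\end{equation}
The density $W$ is a scale mixture of normal densities. So, once $\varepsilon\le1$, the kernel $K_n$ is an integrable covariance function with integral one and spectral density in $[0,1]$. It depends neither on the data nor on the particular $f$ in the class.

\medskip\noindent
{\bf Theorem 2.} {\it Let $\beta>2$, $s,L>0$ and $0<\delta<1$. The constants $A$ and $A'$ can be chosen so that, for all large $n$ and all $f\in\F(\beta,s,L)$,
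\[
P_f(K_n*\mu_n\text{ is proper})\ge\delta\qquad\text{and}\qquad \MISE(K_n,f)\le Cn^{-r}.
\]
If $s>2d+d^2/\beta$, the probability tends to one uniformly over the class.}

\section{Mean Integrated Square Error of Proper Estimators}\label{lower}

The rate in Theorem~2 cannot be improved by any non-random kernel. In the next theorem the bandwidth is absorbed into $K$. The kernel may depend on $n$ in any way, and it need not be symmetric, continuous or integrable.

\medskip\noindent
{\bf Theorem 3.} {\it Let $\beta>2$, $s,L>0$ and $0<\delta<1$, and let $f_0\in\F(\beta,s,L/2)$ have compact support. There are $c>0$ and $n_0$ with the following property. If $n\ge n_0$ and $K\in L^2(\R^d)$ satisfies
\begin{equation}\label{constraint}
P_f(K*\mu_n\text{ is proper})\ge\delta\qquad\text{for all }f\in\F(\beta,s,L),
\end{equation}
then $\MISE(K,f_0)\ge c\,n^{-r}$.}

\medskip
The bound holds at each such $f_0$, even an infinitely differentiable one, so it is stronger than a minimax bound. Together with Theorem~2, it gives the exact rate.

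\medskip\noindent
{\bf Corollary 2.} {\it Let $\beta>2$, $s>0$ and $0<\delta<1$, and let $L$ be so large that $\F(\beta,s,L/2)$ contains a compactly supported density. Then, with the infimum taken over all $K\in L^2(\R^d)$ satisfying \eqref{constraint},
\[
\inf_K\ \sup_{f\in\F(\beta,s,L)}\MISE(K,f)\asymp n^{-r},
\]
where
\[
r=\begin{cases}
\dfrac4{4+d}, & s\le d,\\[2ex]
\dfrac4{4+d}+\dfrac{2d(\beta-2)(s-d)}{(4+d)(\beta+d)s}, & d<s<2d+d^2/\beta,\\[2ex]
\dfrac{2\beta}{2\beta+d}, & s\ge2d+d^2/\beta.
\end{cases}
\]}

The first exponent is that of non-negative kernels, and the last is the usual minimax exponent over all estimators (see \citet{Tsybakov_2009}). On the line, therefore, asking for a proper estimate costs as much as asking for a non-negative kernel exactly when tails as heavy as those of the Cauchy law are allowed. It costs nothing in rate when the tails are slightly lighter than finite variance requires. Some values are given in Table~\ref{t2}. The correction of \citet{GHU_2003} never increases the MISE, so it yields the last exponent for every $s$. Corollary~2 shows that, for $s<2d+d^2/\beta$, no choice of kernel can replace it.

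\begin{table}[ht]
\caption{The optimal MISE exponent $r$ of proper kernel estimators ($d=1$)}\label{t2}
\begin{center}
\begin{tabular}{lcccc}
\hline\hline
 & $s\le1$ & $s=3/2$ & $s=2$ & $s\ge3$\\
\hline
$\beta=4$ & $4/5$ & $64/75$ & $22/25$ & $8/9$\\
$\beta=8$ & $4/5$ & $8/9$ & $14/15$ & $16/17$\\
$\beta\to\infty$ & $4/5$ & $14/15$ & $1$ & $1$\\
\hline
\end{tabular}
\end{center}
\end{table}

When smoothness is measured in $L^2$, the constraint has a price even for compactly supported densities. The unconstrained rate in the next result is $n^{-2q/(2q+1)}$, so exactly half a derivative is lost.

\medskip\noindent
{\bf Corollary 3.} {\it Let $d=1$ and $0<\delta<1$, let $q\ge3$ be an integer, and let $L$ be large enough. Let $\mathcal S$ be the class of densities on $\R$ that vanish outside $[-L,L]$ and satisfy $\|f^{(q)}\|\le L$. Over the kernels that satisfy \eqref{constraint} with $\mathcal S$ in place of $\F(\beta,s,L)$, the minimax MISE on $\mathcal S$ is of exact order $n^{-(2q-1)/(2q)}$.}

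\section{Performance at the Normal Density}\label{normal}

The smallest MISE that any kernel can achieve at a given density is
\begin{equation}\label{WL}
M_n^*(f)=\inf_{K\in L^2}\MISE(K,f)=\int\frac{|\phi_f(t)|^2(1-|\phi_f(t)|^2)}{1+(n-1)|\phi_f(t)|^2}\,dt
\end{equation}
\citep{WL_1963}. For the normal density, $M_n^*(f)$ is of order $(\log n)^{d/2}/n$. Such rates are associated with the sinc kernel \citep{Davis_1977,GHU_2026}, whose estimate is never proper. Nevertheless, proper kernel estimates come arbitrarily close to this benchmark.

\medskip\noindent
{\bf Theorem 4.} {\it Let $f$ be the standard normal density on $\R^d$ and let $\eta>0$. Let $K$ have a smooth even transform $G$ with $0\le G\le1$, such that $G(t)=1$ for $|t|\le1$ and $G(t)=0$ for $|t|\ge1+\eta$. Put
\[
h=\frac{2\pi}{(1+\eta)\sqrt{\log n}},\qquad \widetilde K_n=(1-n^{-1/2})K_h+n^{-1/2}\Lambda .
\]
Then, almost surely, $\widetilde K_n*\mu_n$ is a strictly positive probability density for all large $n$, and
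\[
\limsup_{n\to\infty}\frac{\MISE(\widetilde K_n,f)}{M_n^*(f)}\le(1+\eta)^{2d}.
\]}

All of our results are asymptotic, and we make no claim about the sample size at which positivity sets in. The lower bounds concern convolution with a non-random kernel. They do not cover kernels chosen from the data, or linear estimators of other forms.

\section{Appendix}

We fix a smooth function $\chi$ with $0\le\chi\le1$ that equals one on $B(0,1)$ and vanishes outside $B(0,2)$. We write $\|g\|_\beta=\sup_x\|g\|_{\beta,x}$.

\medskip\noindent
{\bf Lemma 1.} {\it Fix $q\ge1$, and let $n$ be large in terms of $q$ and $d$. Let $K$ be a bounded function with Lipschitz constant at most $n^q$, and suppose that $K\ge-b$ with $b>0$. For any density $f$, with probability at least $1-n^{-q}$, we have for all $|x|\le n^q$
\[
K*\mu_n(x)\ge K*f(x)-C\sqrt{\frac{(K^2*f)(x)\log n}n}-\frac{Cb\log n}n-n^{-q},
\]
where $C$ depends only on $q$ and $d$.}

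\medskip\noindent
{\bf Proof.} We use the one-sided Bernstein inequality \citep[Theorem 2.10]{BLM_2013}. If $Y_1,\ldots,Y_n$ are independent and identically distributed with $Y_i\le b$, then
\[
P\Bigl(\frac1n\sum_iY_i>EY_1+\sqrt{\frac{2\ell\,EY_1^2}n}+\frac{b\ell}{3n}\Bigr)\le e^{-\ell}.
\]
Apply this with $Y_i=-K(x-X_i)$ and $\ell=C\log n$ at each point of an $n^{-2q-1}$-net of $B(0,n^q)$ of polynomial size. The functions $K*\mu_n$, $K*f$ and $(K^2*f)^{1/2}$ all have Lipschitz constant at most $n^q$. So the bound extends to the whole ball with an error of at most $n^{-q}$. \hfill$\Box$

\medskip\noindent
{\bf Proof of Theorem 1.} Since $f^{1/\gamma}$ is Lipschitz, for each $\eta>0$ there is $C_\eta$ such that
\begin{equation}\label{flat}
|f(y)-f(x)|\le\eta f(x)+C_\eta|x-y|^\gamma\qquad\text{for all }x,y.
\end{equation}

(a) Put $\bar K=K\chi(\cdot/\rho)$. Choose $\rho$ so large that $\int\bar K\ge1/2$ and $K(u)\ge c|u|^{-d-\alpha}$ for $|u|\ge\rho$. Then $K-\bar K\ge0$. By \eqref{flat} with a small $\eta$,
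\[
\bar K_h*f\ge f/4-Ch^\gamma,\qquad (\bar K_h)^2*f\le Ch^{-d}(f+h^\gamma).
\]
Apply Lemma~1 with $q=d+6$ and $b=Ch^{-d}$ to each $h$ in a grid of mesh $n^{-d-3}$ in $[1/n,1]$. On this interval, $h\mapsto\bar K_h(u)$ has Lipschitz constant at most $Cn^{d+1}$, uniformly in $u$. By the Borel--Cantelli lemma, almost surely for large $n$,
\begin{align}
\bar K_h*\mu_n(x)&\ge\frac{f(x)}4-C\sqrt{\frac{(f(x)+h^\gamma)\log n}{nh^d}}-C\Bigl(h^\gamma+\frac{\log n}{nh^d}\Bigr)\nonumber\\
&\ge-C\Bigl(h^\gamma+\frac{\log n}{nh^d}\Bigr)\label{core}
\end{align}
for all $|x|\le n^2$ and all $1/n\le h\le1$.

If $C_0\ge1$ and $n\ge3$, condition \eqref{range} implies that $1/n\le h\le C_0^{-1/(\gamma-\alpha)}$ and $D_n\le n$. If $|x|>D_n+2\rho$, every term of $f_n(x,h)$ is positive. Suppose that $|x|\le D_n+2\rho$. Fix two disjoint closed balls of positive probability. Almost surely, each of them eventually contains at least $cn$ observations. If $C_0$ is large, then $h$ is so small that $x$ is at distance at least $2\rho h$ from one of these balls. Also $|x-X_i|\le CD_n$ for all $i$. Therefore
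\[
(K-\bar K)_h*\mu_n(x)\ge c\,h^\alpha D_n^{-d-\alpha}.
\]
Adding this to \eqref{core} gives $f_n(x,h)>0$ when $C_0$ is large enough.

(b) Write $h=h_n$. Put $t=n^{-\alpha/(d+\alpha)}$ and $U=\{f\le t\}$. Then $P(X_1\in U)\to0$. Since $f$ is continuous with infimum zero, for large $n$ there is a point at which $f^{1/\gamma}=t^{1/\gamma}/2$. On a ball of radius $ct^{1/\gamma}$ around it, we have $4^{-\gamma}t\le f\le t$. As $\gamma>\alpha$, it follows that
\[
nP(X_1\in U)\ge cn\,t^{1+d/\gamma}\to\infty .
\]
So, with probability tending to one, there is a first index $J\le n$ with $X_J\in U$. Given $J$ and $X_J$, each of the other observations has a density bounded by $2f$.

Choose $u_0$ with $K(u_0)<0$, and put $x=X_J+hu_0$. We have $|K_h(v)|\le Ch^\alpha(h+|v|)^{-d-\alpha}$, and \eqref{flat} gives $f(x-v)\le2t+C(h+|v|)^\gamma$. Splitting the integral at $|v|=1$, we obtain
\[
\int|K_h(v)|f(x-v)\,dv\le C(t+h^\alpha).
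\]
Hence the conditional expectation of $|nh^df_n(x,h)-K(u_0)|$ is at most
\[
Cnh^d(t+h^\alpha)=C(nh^{d+\alpha})^{d/(d+\alpha)}+Cnh^{d+\alpha}\to0 .
\]
Thus $f_n(x,h)<0$ with probability tending to one. Since the estimate is continuous, it is then improper. \hfill$\Box$

\medskip\noindent
{\bf Proof of Theorem 2.} As $K^0$ is even, Taylor's formula gives
\begin{equation}\label{second}
|g(x)-K^0_h*g(x)|\le Ch^2\max_{|j|=2}\ \sup_{B(x,h)}|\partial^jg|
\end{equation}
for twice continuously differentiable $g$. If $s\le d$, the estimate is always proper, and its MISE is at most $Ch^4+C/(nh^d)\le Cn^{-r}$.

Let $s>d$, so that $\kappa>0$. All the bounds below are uniform over the class. Put
\[
\epsilon_n=n^{-r/2},\qquad V=nH^{\beta+d}.
\]
By \eqref{rate}, $n^{d/s}\le V\le n$. The kernel $Q$ is supported in $B(0,(m+1)H)$, and we take $n$ so large that $(m+1)H\le1/2$.

{\it Bias and variance.} Let $S$ be the kernel with transform $1-(1-G^0)^m$. It is smooth and compactly supported, and convolution with it reproduces polynomials of degree below $2m$. We have
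\[
Q=K^0_h+(S_H-K^0_h*S_H).
\]
Apply \eqref{second} with $g=S_H$ and use \eqref{balance}. This gives
\begin{equation}\label{depth}
Q\ge-b,\qquad\text{where}\quad \frac bn=\frac{Ch^2}{nH^{d+2}}=\frac{C\epsilon_n}V .
\end{equation}
Next, $f-Q*f=g-K^0_h*g$ for $g=f-S_H*f$. For $|j|=2$, a Taylor expansion of $\partial^jf$ shows that $|\partial^jg|\le CH^{\beta-2}w(x)$ on $B(x,h)$. Also $\|Q\|^2\le Ch^{-d}$, and $f\le f(x)+CHw(x)$ on $B(x,(m+1)H)$. Therefore
\begin{equation}\label{bv}
|Q*f-f|\le C\epsilon_nw,\qquad Q^2*f\le Ch^{-d}(f+Hw).
\end{equation}
It follows that $\|K_n*f-f\|\le C\epsilon_n+2\varepsilon\|f\|$ and $\|K_n\|^2\le Ch^{-d}$. By \eqref{balance}, this proves the bound on the MISE for any fixed $A$ and $A'$.

{\it The central region.} By \eqref{a}, we can choose $\tau$ with $1/(d+s)<\tau<d/(as)$. By Lemma~1 with $q=3$, \eqref{depth} and \eqref{bv}, with probability tending to one,
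\[
Q*\mu_n\ge f-C\epsilon_n\sqrt{f\log n}-C\epsilon_n\Bigl(w+\sqrt{Hw\log n}+\frac{\log n}V\Bigr)
\quad\text{on }B(0,n^\tau).
\]
On this ball each of the three terms in the bracket is at most $C(1+|x|)^{-a}$, because $a<(d+s)/2$, $H\log n\to0$ and $a\tau<d/s$. Put $\theta=2a/(d+s)<1$. Completing the square and using $0\le f\le Lw$, we get
\begin{align*}
f-C\epsilon_n\sqrt{f\log n}&\ge-C\min\bigl\{\epsilon_n^2\log n,\ \epsilon_n\sqrt{w\log n}\bigr\}\\
&\ge-C\epsilon_n^{2-\theta}(1+|x|)^{-a}\log n .
\end{align*}
Since $\epsilon_n^{1-\theta}\log n\to0$, we conclude that
\begin{equation}\label{inner}
Q*\mu_n(x)\ge-C\epsilon_n(1+|x|)^{-a}\qquad\text{for }|x|\le n^\tau .
\end{equation}

{\it The outer region.} Suppose that some ball $B(x,1/2)$ with $|x|>n^\tau$ contains more than $k$ observations. Then some $X_i$ with $|X_i|\ge n^\tau-1$ has $k$ other observations within distance one. This has probability at most $n(Cn^{1-\tau(d+s)})^k$, which tends to zero for a large fixed $k$. Outside this event, \eqref{depth} gives
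\begin{equation}\label{outer}
Q*\mu_n(x)\ge-C\epsilon_n/V\qquad\text{for }|x|>n^\tau .
\end{equation}
Moreover,
\begin{equation}\label{fail}
P\bigl(\max_{i\le n}|X_i|>D\bigr)\le CnD^{-s}=CA^{-s}\,nV^{-s/d}\le CA^{-s}.
\end{equation}
When all $|X_i|\le D$, we have $Q*\mu_n(x)=0$ for $|x|>D+1$.

{\it Positivity.} With probability tending to one, half of the sample lies in a fixed ball. In that case $W*\mu_n(x)\ge c(1+|x|)^{-a}$ for all $x$. When all $|X_i|\le D$, we also have $W_D*\mu_n(x)\ge cD^{-d}=cA^{-d}/V$ for $|x|\le D+1$. None of these constants depends on $A$ or $A'$. Choose $A$ so that $CA^{-s}<1-\delta$ in \eqref{fail}, and then let $A'$ be a large multiple of $A^d$. By \eqref{inner} and \eqref{outer}, $K_n*\mu_n>0$ everywhere with probability at least $\delta$ for large $n$. Its integral is one.

Finally, if $s>2d+d^2/\beta$, then $V=n^{\beta/(2\beta+d)}$ and $nV^{-s/d}\to0$. So the probability in \eqref{fail} tends to zero. \hfill$\Box$

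\medskip\noindent
{\bf Proof of Theorem 3.} We construct a non-negative test function whose integral against $K$ is negative, in the spirit of the quadratic test function of \citet{Korovkin_1960}. We then show that \eqref{constraint} limits how negative this integral can be. The constants may depend on $d,\beta,s,L,\delta$ and $f_0$, but not on $K$ or $n$.

Let $f_0$ be supported in $B(0,\rho)$ with $\rho\ge1$, and put $M=\max\{\MISE(K,f_0),1/n\}$. Since $r<1$, it is enough to prove that $M\ge cn^{-r}$, and we may assume that $M\le1$. By \eqref{mise},
\begin{equation}\label{basic}
\|K*f_0-f_0\|\le\sqrt M,\qquad \|K\|^2\le nM+\|K*f_0\|^2\le CnM .
\end{equation}
Define $\ell=c_0(nM)^{-1/d}$, with $c_0$ so small that $\ell\le1/4$ and $\int_{B(0,2\ell)}|K|\le1/2$. This is possible by \eqref{basic} and the Cauchy--Schwarz inequality.

{\it Step 1: the test function.} Let $X$ have density $f_0$, and put $\nu=EX$ and $\sigma^2=E|X-\nu|^2\le\rho^2$. Define
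\[
\psi(x)=\bigl(|x-\nu|^2-\sigma^2-\ell^2\bigr)\chi\Bigl(\frac x{4\rho+1}\Bigr),\qquad T(u)=E\psi(X+u).
\]
For $|u|\le3\rho+1$, we have $T(u)=|u|^2-\ell^2$. For larger $|u|$, we have $|X+u-\nu|\ge\rho+1$, so that $T(u)\ge0$. The function $T$ is supported in $B(0,11\rho)$, and $\|T\|_\beta\le C$. By \eqref{basic},
\[
\int KT=\int(K*f_0)\psi\le T(0)+C\sqrt M=-\ell^2+C\sqrt M .
\]
Hence the function $g_0=T+\ell^2\chi(\cdot/\ell)$ satisfies
\begin{equation}\label{test}
g_0\ge0,\qquad \|g_0\|_\beta\le C\ell^{2-\beta},\qquad \int Kg_0\le-\ell^2/2+C\sqrt M .
\end{equation}

{\it Step 2: smooth perturbations.} We claim that every smooth $g\ge0$ supported in $B(0,11\rho)$ satisfies
\begin{equation}\label{A}
\int Kg\ge-C\sqrt M\,\|g\|_\beta .
\end{equation}
Let $f\in\F(\beta,s,L)$. The variance of $K*\mu_n(x)$ is at most $L\|K\|^2/n\le CM$. By \eqref{constraint} and Fubini's theorem, $P_f(K*\mu_n(x)\ge0)\ge\delta$ for almost every $x$. Chebyshev's inequality then gives
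\begin{equation}\label{mean}
K*f(x)\ge-C\sqrt M .
\end{equation}
This holds for every $x$, because the convolution of two $L^2$ functions is continuous.

Fix a unit ball disjoint from $B(0,\rho)$. By \eqref{basic}, it contains a point $z$ with $|K*f_0(z)|\le C\sqrt M$. For $g\ne0$ and a small constant $c_1$, the function
\[
f=(1-p)f_0+c_1\frac{g(z-\cdot)}{\|g\|_\beta},\qquad p=\frac{c_1\int g}{\|g\|_\beta},
\]
is a density in $\F(\beta,s,L)$. Applying \eqref{mean} to it at $x=z$ proves \eqref{A}.

{\it Step 3: outliers.} Put $s'=\max\{s,d\}$. We claim that
\begin{equation}\label{B}
K(u)\ge-C\sqrt M\,n^{1-d/s'}\qquad\text{for almost every }u\in B(0,2).
\end{equation}
Let $\lambda=\log(4/\delta)$ and $R=c_2n^{1/s'}$ with $c_2\le1$. Let $\zeta$ be a smooth density supported in $\{2\le|x|\le3\}$. Take $n$ so large that $n>\lambda$ and $R\ge2\rho$. Since $\|\zeta_R\|_\beta\le CR^{-d}$ and $R^s\le c_2^sn$, the density
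\[
f=(1-\lambda/n)f_0+(\lambda/n)\zeta_R
\]
belongs to $\F(\beta,s,L)$ when $c_2$ is small. As $R^d\le n$, \eqref{basic} gives
\begin{equation}\label{small}
R^{d/2}\|K\|/n\le C\sqrt M .
\end{equation}

Take independent variables $Z_i\sim f_0$, $Y_i\sim\zeta_R$ and $I_i\sim\mathrm{Bernoulli}(\lambda/n)$ for $i\le n$. Replacing $Z_i$ by $Y_i$ whenever $I_i=1$ produces a sample from $f$. Let $F$ and $F'$ be the kernel estimates before and after the replacement, and let $N=\sum_iI_i$. Then
\[
F'-F=\frac1n\sum_iI_i\{K(\cdot-Y_i)-K(\cdot-Z_i)\},\qquad \|F'-F\|\le\frac{2N\|K\|}n .
\]
Let $\mathcal E$ be the event that $F'$ is proper, so that $P(\mathcal E)\ge\delta$. Put $\Omega=\{R\le|x|\le4R\}$. On $\mathcal E$,
\[
\int_\Omega|F'|\le1-\int_{B(0,\rho)}F'=\int_{B(0,\rho)}(f_0-F')\le C\|F'-f_0\|,
\]
and consequently
\[
\int_\Omega|F|\le C\|F-f_0\|+CR^{d/2}\|F'-F\| .
\]
By \eqref{small}, the right side has expectation at most $C\sqrt M$. Consider the event
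\[
\mathcal E'=\Bigl\{N\ge1,\ \int_\Omega|F|\le C_1\sqrt M\Bigr\}.
\]
It depends only on the $Z_i$ and the $I_i$. Since $P(N=0)\le\delta/4$, Markov's inequality gives $P(\mathcal E\cap\mathcal E')\ge\delta/2$ for a large constant $C_1$.

On $\mathcal E'$, let $J$ be the first index with $I_J=1$. Fix $u\in B(0,2)$, and note that $Y_J+u\in\Omega$. We have $F'(Y_J+u)=K(u)/n+\Delta$, where
\[
\Delta=F(Y_J+u)+\frac1n\sum_{i\ne J}I_iK(Y_J+u-Y_i)-\frac1n\sum_iI_iK(Y_J+u-Z_i).
\]
Given all the other variables, $Y_J$ has the density $\zeta_R$, which satisfies $\zeta_R\le CR^{-d}$ and $\|\zeta_R\|\le CR^{-d/2}$. Integrating first over $Y_J$ and using \eqref{small}, we obtain
\[
E\bigl[|\Delta|\,1_{\mathcal E'}\bigr]\le CR^{-d}\sqrt M+C\lambda R^{-d/2}\|K\|/n\le CR^{-d}\sqrt M .
\]
So, with probability at least $\delta/4$, the event $\mathcal E\cap\mathcal E'$ occurs and $|\Delta|\le C_2R^{-d}\sqrt M$, where $C_2$ does not depend on $u$. By Fubini's theorem, for almost every $u$ we have $F'(Y_J+u)\ge0$ almost surely on $\mathcal E\cap\mathcal E'$. For such $u$, it follows that $K(u)\ge-C_2nR^{-d}\sqrt M$. This is \eqref{B}.

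{\it Step 4: conclusion.} By \eqref{test} and \eqref{A}, we have $\ell^2\le C\sqrt M\,\ell^{2-\beta}$, that is,
\begin{equation}\label{first}
M\ge c\,\ell^{2\beta}.
\end{equation}
By the definition of $\ell$, this gives $M\ge cn^{-2\beta/(2\beta+d)}$. That proves the theorem when $\kappa=1/(2\beta+d)$.

In the remaining case, $H=n^{-\kappa}$ satisfies $H^{\beta+d}=n^{d/s'-1}$. If $H<2\ell$, then \eqref{first} and \eqref{balance} give $M\ge cH^{2\beta}\ge cn^{-r}$. So assume that $H\ge2\ell$. Write $g_0=g_1+g_2$, where
\[
g_1=g_0\,\chi(\cdot/H),\qquad g_2=g_0\bigl(1-\chi(\cdot/H)\bigr)=T-(|\cdot|^2-\ell^2)\chi(\cdot/H).
\]
Both functions are non-negative. The first is supported in $B(0,2H)$ and is at most $4H^2$, and the second satisfies $\|g_2\|_\beta\le CH^{2-\beta}$. We apply \eqref{B} to $g_1$ and \eqref{A} to $g_2$, and obtain
\[
\int Kg_0\ge-C\sqrt M\bigl(H^{d+2}n^{1-d/s'}+H^{2-\beta}\bigr)=-2C\sqrt M\,H^{2-\beta}.
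\]
With \eqref{test}, this yields $(nM)^{-2/d}\le C\sqrt M\,H^{2-\beta}$. Therefore
\[
M\ge c\,n^{-4/(4+d)}H^{2d(\beta-2)/(4+d)}=c\,n^{-r},
\]
which is the required bound. \hfill$\Box$

\medskip\noindent
{\bf Proof of Corollary 3.} Put $\beta=q-1/2>2$. By the Sobolev embedding, $\mathcal S\subset\F(\beta,3,L')$ for some $L'$. Theorem~2 then gives the upper bound, with $r=2\beta/(2\beta+1)=(2q-1)/(2q)$.

For the lower bound, fix a smooth density $f_0$ supported in $[-1,1]$, and repeat Steps 1 and 2 above with $\|g^{(q)}\|$ in place of $\|g\|_\beta$. The densities in $\mathcal S$ are uniformly bounded, and the perturbed densities of Step 2 belong to $\mathcal S$ when $L$ is large. Since $\|g_0^{(q)}\|\le C\ell^{5/2-q}=C\ell^{2-\beta}$, we again obtain \eqref{first}. Hence $M\ge cn^{-2\beta/(2\beta+1)}$. \hfill$\Box$

\medskip\noindent
{\bf Proof of Theorem 4.} Here $\phi_f(t)=e^{-2\pi^2|t|^2}$. Put $t_n=\sqrt{\log n}/(2\pi)$, and let $\omega_d$ be the volume of the unit ball. The integrand in \eqref{WL} is $(1+o(1))/n$ uniformly for $\sqrt{t_n}\le|t|\le t_n-1$. So
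\[
M_n^*(f)\ge(1-o(1))\,\omega_dt_n^d/n .
\]
The transform of $K_h*f-f$ is $(G(ht)-1)\phi_f(t)$, which vanishes for $|t|\le(1+\eta)t_n$. This function and its derivatives of order at most $d+1$ have $L^1$ norms $O(n^{-1/2-\eta/2})$. Thus
\begin{equation}\label{nb}
|K_h*f(x)-f(x)|\le Cn^{-1/2-\eta/2}(1+|x|)^{-d-1}.
\end{equation}
It follows that $\|\widetilde K_n*f-f\|^2=O(1/n)$. Also $\|\widetilde K_n\|^2\le(1+o(1))\,\omega_d(1+\eta)^{2d}t_n^d$. Since $t_n\to\infty$, these bounds prove the statement on the MISE.

We turn to positivity, and put $\tau=1/(4d+4)$. Almost surely, for all large $n$, half of the sample lies in a fixed ball and $\max_{i\le n}|X_i|\le n^\tau/2$. In particular,
\[
n^{-1/2}\Lambda*\mu_n(x)\ge c\,v_n(x),\qquad\text{where }v_n(x)=n^{-1/2}(1+|x|)^{-d-1}.
\]
So it is enough to show that the negative part of $K_h*\mu_n(x)$ is $o(v_n(x))$, uniformly in $x$. Since $K$ and $f$ are Schwartz functions and $h\le1$ for large $n$, we have for every fixed $k$
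\[
|K_h(x)|+\sqrt{(K_h^2*f)(x)}\le C_k(\log n)^{d/2}(1+|x|)^{-k}.
\]
For $|x|>n^\tau$, all $|x-X_i|$ are at least $|x|/2$, and a large $k$ gives $|K_h*\mu_n(x)|=o(v_n(x))$.

For $|x|\le n^\tau$, we have $v_n(x)\ge cn^{-3/4}$. Lemma~1 with $q=2$, the Borel--Cantelli lemma and \eqref{nb} then give, almost surely for large $n$,
\[
K_h*\mu_n(x)\ge f(x)-C_kn^{-1/2}(\log n)^{(d+1)/2}(1+|x|)^{-k}-o(v_n(x)).
\]
If $|x|^2\le(\log n)/2$, then $f(x)\ge cn^{-1/4}$ and the right side is positive. Otherwise, the middle term is $o(v_n(x))$ as soon as $k>2d+2$. Hence $\widetilde K_n*\mu_n>0$ everywhere, and its integral is $\int\widetilde K_n=1$. \hfill$\Box$

\end{document}
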